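\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\Cf}{C_{\mathrm{flip}}}
\newcommand{\Ce}{C_{\mathrm{erase}}}
\newcommand{\eu}{\mathrm e}
\newcommand{\dist}{d_{\mathrm H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the Memory a Strictly Limited Online Adversary\\
Needs to Enforce the Plotkin Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary channels controlled by an online adversary that has limited
memory and may corrupt at most $pn$ of the $n$ bits of any input. With $\log n$
bits of memory, such an adversary enforces the Plotkin bound: no positive rate
is possible above $p=1/4$ for bit flips, or above $p=1/2$ for erasures. We show
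that memory of this order is necessary.

For bit flips and every $p<(1-1/\eu)/2\approx0.316$, there are codes of positive
rate and vanishing average error probability against all such adversaries with
$c\log n$ bits of memory, where $c>0$ depends on $p$. For erasures we find the
capacity exactly. It is $(1-p)h(p)$ for every $1/2\le p<1$, whenever the memory
lies between $\log\log n+\omega(1)$ and $c_0\log n$ bits, where $c_0>0$ is an
absolute constant. This is the expression that Mazumdar gave as an upper bound
for memoryless adversaries that keep their budget with high probability. Our
codes are not explicit. Their codewords fluctuate at logarithmically many time
scales, too many for the adversary to keep account of.
\end{abstract}

\section{Introduction}

In Shannon's model of a binary channel, the corrupted positions are chosen by
chance. In Hamming's model, they are chosen by an adversary who sees the whole
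codeword. The two differ most at high noise. Random flips allow a positive rate
for every error fraction $p<1/2$, and random erasures for every $p<1$. Against
the adversary, the Plotkin bound forces the rate to zero at $p=1/4$ and $p=1/2$,
respectively.

The Plotkin bound survives a considerable weakening of the adversary. It holds
for causal adversaries \cite{LJD,BS}, whose capacity is now known \cite{CJL}.
Guruswami and Smith \cite[Thm.~3.3]{GS} showed that it holds for a causal
bit-flipping adversary with only $\lceil\log n\rceil$ bits of memory. Their
adversary pushes the transmitted word towards a random codeword, and uses its
memory only to stop when the budget is spent. Below $p=1/4$, Shaltiel and Silbak
\cite{SS} constructed explicit stochastic codes of rate approaching $1-h(p)$
against $n^{\delta}$ bits of memory, for some $\delta=\delta(p)>0$. Here $h$ is
the binary entropy function, and $\log$ is to base $2$.

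Mazumdar \cite{Maz} asked how far the adversary can be weakened before the
Plotkin bound ceases to govern the capacity. He removed the memory altogether
and required the budget to hold with high probability. Beyond the Plotkin
points, he gave the upper bounds
\begin{equation}\label{eq:maz}
h(1-3p+4p^2)-h(p)\ \text{ for flips},\qquad (1-p)h(p)\ \text{ for erasures}.
\end{equation}
We take up his question for adversaries that never exceed their budget, and
show that the change occurs at $\Theta(\log n)$ bits of memory.

\subsection{An online adversary with few states}

A \emph{$w$-state adversary} $f$ consists of maps
$f^t:[w]\times\{0,1\}\to[w]\times\{0,1\}$, $t=1,\dots,n$, where
$[w]=\{1,\dots,w\}$. It starts in state $\sigma_0=1$, and on reading the bit
$x_t$ it computes $(\sigma_t,e_t)=f^t(\sigma_{t-1},x_t)$. If $e_t=1$, the bit is
flipped or erased, depending on the channel. We write $f(x)$ for the received
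word. The adversary has $\log w$ bits of memory. It knows the time for free, and
its maps may depend on the code and the decoder in any way.

\begin{definition}
The adversary is \emph{strictly-$p$-limited} if $\sum_t e_t\le pn$ for every
input $x\in\{0,1\}^n$.
\end{definition}

A randomized adversary is a probability distribution on such adversaries, so
random bits cost no memory. A code is a set $\cC\subseteq\{0,1\}^n$ with a
decoder, and the transmitted codeword is uniform on $\cC$. For a given
$w=w(n)$, let $M_\epsilon(n)$ be the largest size of a code whose error
probability is at most $\epsilon$ against every strictly-$p$-limited $w$-state
adversary. By averaging, it does not matter whether randomized adversaries are
included. The \emph{capacity} is
\[
\inf_{\epsilon>0}\ \limsup_{n\to\infty}\frac{\log M_\epsilon(n)}{n}.
\]
We denote it by $\Cf(p,w)$ or $\Ce(p,w)$. The codes constructed below exist for
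all large $n$.

\subsection{Limitations of the model and contributions}

The strict budget is the one obeyed by the attack of \cite{GS}, and our lower
bounds on capacity depend on it. An adversary that may occasionally overspend
could count approximately, in the manner of Morris \cite{Mor}. In particular, we
make no claim about the high-probability model of \cite{Maz}. Our codes are not
explicit, and we do not optimize the constants $c$ and $c_0$.

In Sec.~\ref{sec:upper} we recall the attack with $n$ states. We also show that
the bounds \eqref{eq:maz} hold in our model once $w/\log n\to\infty$.
Sec.~\ref{sec:tools} contains two tools. The main results follow.
\begin{itemize}
\item For $1/4\le p<(1-1/\eu)/2$ there is a $c>0$ such that $\Cf(p,w)>0$
whenever $w\le n^c$ (Sec.~\ref{sec:flip}). The memory in the theorem of
Guruswami and Smith is therefore optimal up to a constant factor.
\item For $1/2\le p<1$ we have $\Ce(p,w)=(1-p)h(p)$ whenever
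$w/\log n\to\infty$ and $w\le n^{c_0}$ (Sec.~\ref{sec:erase}).
\end{itemize}
For flips with $(1-1/\eu)/2\le p<1/2$ we do not determine the memory needed.
This range is discussed in Sec.~\ref{sec:end}.

Deterministic approximate counting is known to require $\Omega(\log n)$ bits
\cite{ABJ,Wang}. Those proofs choose the hard input after seeing the counter. A
code must be chosen before the adversary, who needs to succeed on only a
constant fraction of the codewords. The difference matters: against a uniformly
random code, it suffices to count within blocks of length $O(\log n)$, which
takes $\log\log n+O(1)$ bits. Lemmas~\ref{lem:slow} and \ref{lem:cover} provide
input distributions that are hard for every small adversary.

\section{Adversaries that count}\label{sec:upper}

\begin{theorem}\label{thm:upper}
(a) If $w\ge n$, then $\Cf(p,w)=0$ for $1/4<p<1/2$, and $\Ce(p,w)=0$ for
$1/2<p<1$.

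(b) If $w/\log n\to\infty$, then $\Cf(p,w)\le h(1-3p+4p^2)-h(p)$ for
$1/4\le p<1/2$, and $\Ce(p,w)\le(1-p)h(p)$ for $1/2\le p<1$.
\end{theorem}

Part (a) is the argument of \cite{GS}. Part (b) applies a dichotomy from
\cite{Maz} to short blocks: either the same attack is affordable, or the
codewords lie in a few small Hamming balls.

\subsection{The adversary strategy}

Split $[n]$ into consecutive blocks, and give each codeword $z$ a quota $m_i(z)$
for each block $i$. The adversary picks $z\in\cC$ and $\pi\in\{0,1\}$ uniformly.
In block $i$ it numbers the positions where the input differs from $z$, stopping
at $m_i(z)$. On the erasure channel it erases the numbered positions. On the
flip channel it flips those whose number has parity $\pi$. This takes
$1+\max_i m_i(z)$ states.

Call distinct codewords $x,z$ \emph{confusable} if their distance in every block
$i$ is at most $\min(m_i(x),m_i(z))$. Sending $x$ against $(z,\pi)$ then gives
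the same output as sending $z$ against $(x,1-\pi)$. So the error probability is
at least half the probability that two independent codewords are confusable.

\subsection{Proof of Thm.~\ref{thm:upper}}

Let $\delta=p$ for erasures and $\delta=2p$ for flips. Consider codes with
$|\cC|\to\infty$ and error probability tending to $0$, along some sequence of
lengths. Let $X$ be a uniform codeword.

(a) Use a single block, with quota $\lfloor pn\rfloor$ for erasures and
$2\lfloor pn\rfloor$ for flips. Two independent codewords differ at a given
position with probability at most $1/2$. By Markov's inequality they are
confusable with probability at least $1-1/(2\delta)-o(1)$. This is a
contradiction, since $\delta>1/2$.

(b) Use $\lceil n/b\rceil$ blocks of length at most
$b=\min(w-1,\lceil\log^2n\rceil)$. For a word $v$ on block $i$, let $m_i(v)$ be
the largest integer $m$ with
\[
\Pr\big(\dist(X^{(i)},v)\ge m\big)\ge n^{-2},
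\]
where $X^{(i)}$ is the $i$th block of $X$. Put $m_i(z)=m_i(z^{(i)})$. Call $z$
\emph{cheap} if $\sum_i m_i(z)\le\delta n-\lceil n/b\rceil$. The adversary
attacks if its $z$ is cheap and does nothing otherwise, so it is
strictly-$p$-limited. If a fraction $\alpha$ of the codewords is cheap, the
error probability is at least $\frac12(\alpha^2-2/n-1/|\cC|)$. Hence
$\alpha\to0$, and
\begin{equation}\label{eq:quota}
\E\sum_i m_i(X)\ge\delta n-o(n).
\end{equation}

Draw $n^3$ independent copies of $X^{(i)}$. A given $v$ is at distance less than
$m_i(v)$ from all of them with probability at most $\eu^{-n}<2^{-b}$. So there
is a set of at most $n^3$ words that contains, for every $v$, a word at distance
at least $m_i(v)$ from $v$. Choose such a word for each block of $X$, complement
it, and concatenate. The result $U$ has
$H(U)\le3\lceil n/b\rceil\log n=o(n)$. By \eqref{eq:quota}, the word
$N=X\oplus U$ has expected weight at most $(1-\delta)n+o(n)$, and
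$1-\delta\le1/2$.

Now let the adversary corrupt a uniformly random set of $\lfloor pn\rfloor$
positions, and let $Y$ be the output. For erasures, concavity of $h$ gives
\[
I(X;Y)\le H(U)+(1-p+o(1))\sum_tH(N_t)\le n(1-p)h(p)+o(n).
\]
For flips, the average over $t$ of $\Pr(N_t\oplus e_t=1)$ is at most
$1-3p+4p^2+o(1)$, and $1-3p+4p^2\le1/2$. Therefore
\[
I(X;Y)\le H(U)+\sum_tH(N_t\oplus e_t)-\log\binom{n}{\lfloor pn\rfloor}
\le n\big(h(1-3p+4p^2)-h(p)\big)+o(n).
\]
Fano's inequality completes the proof.\hfill$\blacksquare$

\section{Potentials and random codes}\label{sec:tools}

From now on, ``adversary'' means a deterministic strictly-$p$-limited $w$-state
adversary. An adversary cannot tell apart the histories that lead to its present
state, so it must allow for the most expensive one. The corresponding labelling
of states appears in \cite{ABJ,Wang}.

\begin{lemma}\label{lem:pot}
For every adversary there are integer-valued functions $g_t$ of
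$x_1,\dots,x_t$, each taking at most $w$ values, such that on every input
\[
g_0=0,\qquad g_t-g_{t-1}\ge e_t,\qquad g_n\le pn.
\]
\end{lemma}
\begin{IEEEproof}
Let $g_t$ be the largest number of corruptions made on any prefix of length $t$
that leads to the current state $\sigma_t$. Appending $x_t$ to a maximizing
prefix for $\sigma_{t-1}$ shows that $g_t\ge g_{t-1}+e_t$. The strict budget
gives $g_n\le pn$.
\end{IEEEproof}

We call $g$ the \emph{potential} of the adversary.

A \emph{labelled word} is a word of $\{0,1\}^n$ together with the random choices
that generated it. The labels of the codewords are stored in the decoder, and
are not transmitted. The next lemma is a random coding argument of the kind used
for arbitrarily varying and oblivious channels \cite{CN,Lan}.

\begin{lemma}\label{lem:code}
Let $w\le n$ and $R>0$, and let $X$ be a random labelled word. For each possible
output $y$, suppose we have a set $\cL(y)$ of labelled words and a relation
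``$x$ beats $z$ at $y$'' that never holds in both directions. Assume that for
large $n$, uniformly over adversaries $f$, possible outputs $y$ and labelled
words $z$:
\begin{enumerate}
\item[(i)] $\Pr(X\notin\cL(f(X)))=o(1)$;
\item[(ii)] $\Pr(X\in\cL(y))=o(2^{-nR})$;
\item[(iii)] $\Pr\big(X,z\in\cL(f(X))\text{ and $X$ does not beat $z$ at }f(X)\big)\le n^{-4}$.
\end{enumerate}
Then the capacity is at least $R$.
\end{lemma}
\begin{IEEEproof}
Fix a small $\epsilon>0$, and draw $M=\lceil2^{nR}\rceil$ independent copies
$X_1,\dots,X_M$ of $X$. The decoder outputs $i$ if $X_i\in\cL(y)$ and $X_i$
beats every $X_j\in\cL(y)$ with $j\ne i$. There is at most one such $i$.

Fix $f$. Say that $z$ \emph{obstructs} $X$ if the event in (iii) occurs, and let
$\psi(z)$ be its probability. By (ii), $\E\psi(X)\le\epsilon/M$. By (iii),
$\E\exp(n^4\psi(X))\le1+2n^4\epsilon/M$. Hence
\[
\Pr\Big(\sum_j\psi(X_j)>3\epsilon\Big)\le\eu^{-\epsilon n^4}.
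\]
Let $A_i$ indicate that both of the following hold: first,
$\sum_{j<i}\psi(X_j)\le3\epsilon$; second, $X_i\notin\cL(f(X_i))$ or some $X_j$
with $j<i$ obstructs $X_i$. Then $\E[A_i\mid X_1,\dots,X_{i-1}]\le4\epsilon$. By
Azuma's inequality, $\sum_iA_i\le5\epsilon M$ except with probability
$\eu^{-\epsilon^2M/2}$. The same holds with the order of the indices reversed.
So at most $10\epsilon M$ indices are decoded wrongly, except with probability
$\eu^{-\epsilon n^4}+2\eu^{-\epsilon^2M/2}$.

There are at most $(2w)^{2wn}=\eu^{o(n^3)}$ adversaries, so some outcome works
for all of them. Correctly decoded indices have distinct words. After removing
repetitions we have a code of size at least $(1-10\epsilon)M$, with error
probability at most $10\epsilon$.
\end{IEEEproof}

\section{Bit-flip channel}\label{sec:flip}

\begin{theorem}\label{thm:flip}
Let $1/4\le p<(1-1/\eu)/2$ and
\[
0<R<\Big(1-\sqrt{\frac{4p-1}{1-2/\eu}}\Big)\big(1-h(p)\big).
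\]
There is a $c=c(p,R)>0$ such that $\Cf(p,w)\ge R$ whenever $w\le n^c$.
\end{theorem}

The decoder will use weighted Hamming distances. We first find weights that the
adversary cannot aim at, even if it can see them. We then arrange for such
weights to be large where two codewords disagree.

\subsection{Slow weights}

Let $T$ be a power of $2$. The \emph{dyadic intervals} are $[T]$, its two
halves, their halves, and so on. Consider an experiment with $T$ steps. In step
$t$ we draw a fresh uniform sign $\xi_I\in\{\pm1\}$ for each dyadic interval $I$
that begins at $t$, longest first. Other random variables may then be drawn. Let
$\cF_I$ denote everything drawn before $\xi_I$. A sequence
\[
W_t=1+\sum_{I\ni t}c_I\xi_I,\qquad t\in[T],
\]
is an \emph{$(A,\beta)$-slow weight} if $0\le W_t\le A$, $|c_I|\le\beta$, and
each $c_I$ is determined by $\cF_I$. Sequences generated by a walk down a binary
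tree are familiar from lower bounds for prediction; see, for example, \cite{QV}.

\begin{lemma}\label{lem:slow}
Let $W$ be $(A,\beta)$-slow. Suppose each $g_t$ is integer-valued, is determined
by the first $t$ steps, and takes at most $w$ values. Suppose also that $g_0=0$
and $g_t-g_{t-1}\ge e_t\in\{0,1\}$. Then for $0<\theta<1$,
\begin{equation}\label{eq:slow}
\E\sum_{t=1}^Te_tW_t\le\E\min(g_T,T)
+T\Big[\sqrt{2A\theta}+\frac{\beta}{\theta}\big(5\sqrt{\ln w}+8\big)\Big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: removing the jumps of $g$.}
Define $q_0=0$, $q_t=\min(g_t,q_{t-1}+1)$ and $v_t=q_t-q_{t-1}\in\{0,1\}$. If
$e_t=1$, then $g_t\ge g_{t-1}+1\ge q_{t-1}+1$. So $v_t\ge e_t$.

Now replace $g_t$ by $\min(g_t,T)$, which does not change $q_1,\dots,q_T$. Put
$q_t=0$ for $t<0$. Put $g_t=g_T$ for $t>T$, and continue the recursion. Then
$\sum_{t\in\mathbb Z}v_t=g_T\le T$. Since $W_t\ge0$,
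\[
\sum_{t=1}^Te_tW_t\le g_T+\sum_{t=1}^Tv_t(W_t-1).
\]
It remains to bound the expectation of the last sum.

\emph{Step 2: smoothing the weight.}
Let $\phi_I(t)$ be the distance from $t$ to $\mathbb Z\setminus I$, divided by
$\theta|I|$ and capped at $1$. It vanishes outside $I$, and differs from $1$ at
no more than $2\theta|I|$ points of $I$. The variables $c_I\xi_I$ are
orthogonal, so
\[
\sum_t\E\Big(\sum_{I\ni t}c_I\xi_I(1-\phi_I(t))\Big)^2
\le2\theta\sum_I|I|\,\E c_I^2=2\theta\sum_t\operatorname{Var}W_t\le2\theta AT.
\]
By Cauchy--Schwarz, replacing $W_t-1$ by $\sum_Ic_I\xi_I\phi_I(t)$ costs at most
$T\sqrt{2A\theta}$.

Summation by parts gives
$\sum_t\phi_I(t)v_t=\sum_t(\phi_I(t)-\phi_I(t+1))q_t$. If $t$ precedes $I$, then
$q_t$ is determined by $\cF_I$, and $\E[c_I\xi_Iq_t]=0$. So what remains is at
most
\begin{equation}\label{eq:main}
\frac1\theta\sum_I\sum_{t\in I}\frac{|\E[c_I\xi_Iq_t]|}{|I|}.
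\end{equation}

\emph{Step 3: one term.}
For $t\in I$ and $\ell=|I|$, put
\[
D_{t,\ell}=q_t-2q_{t-\ell}+q_{t-2\ell},\qquad
\lambda_{t,\ell}=\min(g_t,q_{t-\ell}+\ell)-q_t\ge0,\qquad
\mu_{t,\ell}=\E[\xi_I\mid\cF_I,g_t].
\]
The times $t-\ell$ and $t-2\ell$ precede $I$. Hence
$\E[c_I\xi_Iq_t]=\E[c_I\xi_ID_{t,\ell}]$, and $D_{t,\ell}+\lambda_{t,\ell}$ is
determined by $\cF_I$ and $g_t$. It follows that
\begin{equation}\label{eq:term}
|\E[c_I\xi_Iq_t]|
=\big|\E[c_I\mu_{t,\ell}D_{t,\ell}]+\E[c_I(\mu_{t,\ell}-\xi_I)\lambda_{t,\ell}]\big|
\le\beta\,\E|\mu_{t,\ell}D_{t,\ell}|+2\beta\,\E\lambda_{t,\ell}.
\end{equation}

\emph{Step 4: three sums.}
With $t\in[T]$ and $\ell\in\{1,2,4,\dots,T\}$, we claim that
\begin{equation}\label{eq:three}
\sum_{t,\ell}\E\mu_{t,\ell}^2\le2T\ln w,\qquad
\sum_{t,\ell}\frac{D_{t,\ell}^2}{\ell^2}\le11T,\qquad
\sum_{t,\ell}\frac{\lambda_{t,\ell}}{\ell}\le4T.
\end{equation}

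For the first, measure entropy in nats. Pinsker's inequality gives
\[
\tfrac12\E\mu_{t,\ell}^2\le H(g_t\mid\cF_I)-H(g_t\mid\cF_I,\xi_I).
\]
If $I'$ is a half of $I$, then $\cF_{I'}$ contains $\cF_I$ and $\xi_I$. So for
fixed $t$ the right sides sum to at most $H(g_t)\le\ln w$.

For the second,
$D_{t,\ell}=\sum_{i=0}^{\ell-1}v_{t-i}-\sum_{i=\ell}^{2\ell-1}v_{t-i}$ is a
convolution. At frequency $\alpha$, write $s=|\sin(\alpha/2)|$. The Fourier
multiplier of $v\mapsto D_{\cdot,\ell}/\ell$ has modulus
\[
\frac{2\sin^2(\ell\alpha/2)}{\ell s}\le2\min\Big(\ell s,\frac1{\ell s}\Big).
\]
The squares sum over dyadic $\ell$ to at most $32/3$. Now use Parseval's
identity and $\sum_tv_t^2\le T$.

For the third, suppose $\lambda_{t,\ell}>0$. Then $g_t>q_t$, so $v_t=1$. Let $L$
be the length of the maximal run of ones of $v$ that contains $t$. The run
continues for at least $g_t-q_t$ more steps, so
$\lambda_{t,\ell}\le\min(L,\ell)$. Also $q_t<q_{t-\ell}+\ell$, so $t$ is among
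the first $\ell$ points of the run. The run therefore contributes at most
$\sum_\ell\min(L,\ell)^2/\ell\le4L$. The run lengths sum to at most $T$.

By \eqref{eq:term}, \eqref{eq:three} and Cauchy--Schwarz, the quantity
\eqref{eq:main} is at most $(\beta/\theta)T(\sqrt{22\ln w}+8)$.
\end{IEEEproof}

A walk with steps of order $1/\sqrt{\log T}$ can travel a constant distance over
the $\log T$ dyadic scales. Such a weight varies by a constant amount, and yet
the bracket in \eqref{eq:slow} is small as long as $\log w$ is a small multiple
of $\log T$.

\subsection{The code}

Put $\nu_k=\frac1k\sum_{i=1}^k(1-1/k)^i$, which tends to $1-1/\eu$. By the
hypotheses of the theorem, we can choose a rational $\rho\in(0,1)$ and an
integer $k\ge2$ with
\[
R<\rho(1-h(p)),\qquad V:=\tfrac12+(1-\rho)^2\big(\nu_k-\tfrac12\big)>2p.
\]

\emph{One position.}
Let $\pi_0=\rho$, and $\pi_i=1/(2k+1-i)$ for $1\le i\le k$. A vector
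$s=(s_0,\dots,s_k)\in[0,1]^{k+1}$ produces a symbol as follows. If $s_0=1$, the
symbol is a fresh uniform bit, and we speak of a \emph{data position}. Otherwise
the symbol is $1$ if some $s_i$ equals $1$, and is $0$ if none does.

For two such vectors define
\[
W(s,s')=\prod_{i=1}^k\Big(s_i\frac{\pi_i^*}{\pi_i}+(1-s_i)\frac{1-\pi_i^*}{1-\pi_i}\Big).
\]
Here $\pi_i^*=\pi_i$ unless $s_0'=s_0=s_1=\dots=s_{i-1}=0$. In that case
$\pi_i^*=1/k$ if also $s'_1=\dots=s'_{i-1}=0$, and $\pi_i^*=0$ otherwise. Thus
$W$ is the likelihood ratio of an experiment in which $s$ tries to produce a
different symbol from $s'$. The $i$th factor lies in $[0,2]$, is affine in
$s_i$, and equals $1$ at $s_i=\pi_i$. Its coefficients depend only on
coordinates of index less than $i$.

\begin{lemma}\label{lem:value}
Let all $s_i,s_i'$ be independent bits with means $\pi_i$, and let $x,x'$ be the
symbols they produce. Then
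\[
\E\big[\one\{x\ne x'\}\min(W(s,s'),W(s',s))\big]=V.
\]
\end{lemma}
\begin{IEEEproof}
If $s_0=1$ or $s_0'=1$, both weights are $1$, and the symbols differ with
probability $1/2$. Now condition on $s_0=s_0'=0$. The first one of $s$ is at
index $i$ with probability $1/(2k)$, for each $i\in[k]$, and $s=0$ with
probability $1/2$. The symbols differ when exactly one of $s,s'$ is zero. The
event that $s'=0$ and the first one of $s$ is at $i$ has probability $1/(4k)$.
On this event,
\[
W(s,s')=2(1-1/k)^{i-1},\qquad W(s',s)=2(1-1/k)^i.
\]
Summing over $i$ and adding the symmetric case gives $\nu_k$.
\end{IEEEproof}

\emph{The whole word.}
Choose $\epsilon\in(0,\rho)$ so small that
\[
V>2p+6\epsilon,\qquad p':=\frac{\rho(p+2\epsilon)}{\rho-\epsilon}<\frac12,\qquad
R<(\rho-\epsilon)(1-h(p')).
\]
Put $\eta=\epsilon/((k+1)2^{k+1})$. Let $T$ be the largest power of $2$ not
exceeding $\sqrt n$, and cut $[n]$ into $\lfloor n/T\rfloor$ \emph{segments} of
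length $T$. The leftover positions carry zeros and are omitted from all weighted
sums. Each dyadic interval of each segment gets an independent uniform sign.

Let $J=\lfloor(\log T)/(k+1)\rfloor$. Group the dyadic lengths into
\emph{bands} $0,1,\dots,k$ of $J$ consecutive lengths each, starting from the
longest. For large $n$ there is an integer $K$ with
$\sqrt{\eta J}\le K\le2\sqrt{\eta J}$ such that every $K\pi_i$ is an integer.

For a position $t$, define $s_i(t)$ by a walk that starts at $\pi_i$. Go through
the intervals $I\ni t$ of band $i$, longest first. Add $\xi_I/K$ each time,
unless the walk has already reached $0$ or $1$. The vector $s(t)$ produces the
symbol $X_t$. This defines the labelled word $X$. We write $s^x(t)$ for the
vectors of a labelled word $x$.

If continued indefinitely, the walk would stop after at most $K^2/4$ steps on
average, at a bit of mean $\pi_i$. So $s_i(t)$ differs from that bit with
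probability at most $K^2/(4J)\le\eta$. Walks in different bands are independent.

\subsection{Proof of Thm.~\ref{thm:flip}}

\emph{Weighted errors are small.}
Put $W_t(x,z)=W(s^x(t),s^z(t))$, $A=\max(2^k,1/\rho)$ and $\beta=A/K$. Fix any
labelled word $z$. We claim that $W_t(X,z)$ is $(A,\beta)$-slow on each segment.

To see this, reveal the signs of $X$ on the intervals containing $t$, longest
first, and evaluate $W(\cdot,s^z(t))$ at the current positions of the walks. The
value starts at $1$ and stays there during band $0$. During band $i\ge1$, the
earlier factors are fixed and the later factors equal $1$. The coefficients of
the $i$th factor depend only on earlier bands of $X$ and $z$, so they are
constant on each interval of band $i$. Each sign $\xi_I$ therefore changes the
value by $c_I\xi_I$, where $|c_I|\le2^k/K$, and $c_I$ is determined by $z$ and
the signs of the intervals strictly containing $I$. This proves the claim. The
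sequence $s_0^X(t)/\rho$ is $(A,\beta)$-slow as well.

Choose $\theta$ with $\sqrt{2A\theta}\le\epsilon/2$. Since
$\beta=O(1/\sqrt{\log n})$, there is a $c\in(0,1)$ such that the bracket in
\eqref{eq:slow} is at most $\epsilon$ for $w\le n^c$ and large $n$.

Fix an adversary, with potential $g$, and let $W_t$ be either of the two
weights. On the segment $(t_0,t_0+T]$, condition on the earlier segments and
apply Lemma~\ref{lem:slow} to $g_{t_0+t}-g_{t_0}$. The variable
\[
\sum_{t_0<t\le t_0+T}e_tW_t-\min(g_{t_0+T}-g_{t_0},T)
\]
has conditional mean at most $\epsilon T$, and absolute value at most $AT$.
Azuma's inequality and $g_n\le pn$ give
\begin{equation}\label{eq:conc}
\Pr\Big(\sum_te_tW_t>(p+2\epsilon)n\Big)\le\eu^{-\Omega(\sqrt n)},
\end{equation}
uniformly in the adversary and in $z$.

\emph{Weighted distances are large.}
Define
\[
d_z(x,y)=\sum_tW_t(x,z)\one\{x_t\ne y_t\},\qquad
\Delta(x,z)=\sum_t\min\big(W_t(x,z),W_t(z,x)\big)\one\{x_t\ne z_t\}.
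\]
Wherever $x$ and $z$ differ, $y$ differs from one of them. Hence
\begin{equation}\label{eq:tri}
d_z(x,y)+d_x(z,y)\ge\Delta(x,z)\qquad\text{for every }y.
\end{equation}
Let $Z$ be an independent copy of $X$. Each term of $\Delta(X,Z)$ has mean at
least $V-2(k+1)\eta2^k=V-\epsilon$, by Lemma~\ref{lem:value}. Hoeffding's
inequality over the segments gives
$\Pr(\Delta(X,Z)\le(2p+4\epsilon)n)\le\eu^{-\Omega(\sqrt n)}$.

Call $z$ \emph{regular} if it has at least $(\rho-\epsilon)n$ data positions and
\[
\Pr\big(\Delta(X,z)\le(2p+4\epsilon)n\big)\le n^{-5}.
\]
A position in a segment is a data position with probability at least
$\rho-\eta$. So Hoeffding's and Markov's inequalities show that a random
labelled word is regular with probability $1-o(1)$.

\emph{The decoder.}
Let $\cL(y)$ consist of the regular words that differ from $y$ in at most
$\rho(p+2\epsilon)n$ of their data positions. Say that $x$ beats $z$ at $y$ if
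$d_z(x,y)<d_x(z,y)$. We check the conditions of Lemma~\ref{lem:code}.

Condition (i) follows from \eqref{eq:conc} with $W_t=s_0^X(t)/\rho$, which
equals $1/\rho$ at data positions.

For (ii), condition on all the signs. If there are $n'\ge(\rho-\epsilon)n$ data
positions, the uniform bits there must be within distance $p'n'$ of $y$. This
has probability at most $2^{-n'(1-h(p'))}=o(2^{-nR})$.

For (iii), we may assume that $z$ is regular. Except with probability
$n^{-5}+\eu^{-\Omega(\sqrt n)}$, we have both $\Delta(X,z)>(2p+4\epsilon)n$ and
$d_z(X,f(X))\le(p+2\epsilon)n$. Then $X$ beats $z$, by
\eqref{eq:tri}.\hfill$\blacksquare$

\section{Erasure channel}\label{sec:erase}

\begin{theorem}\label{thm:erase}
There is an absolute constant $c_0>0$ such that, for every $1/2\le p<1$,
\[
\Ce(p,w)\ge(1-p)h(p)\qquad\text{whenever }w\le n^{c_0}.
\]
Equality holds if, in addition, $w/\log n\to\infty$.
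\end{theorem}

To confuse two codewords, an erasing adversary must erase all of their
disagreements. We hide some disagreements in a very sparse set, which a small
adversary cannot cover without charging itself for almost every position.

\subsection{A sparse set that cannot be covered}

Fix an integer $r$ so large that $\Gamma=\sqrt r/32$ satisfies
\begin{equation}\label{eq:r}
192+4r^3\eu^{-\Gamma/1152}\le\sqrt r.
\end{equation}
Split $[r^j]$ into $r$ equal intervals, its \emph{children}, and continue
recursively down to single points. Mark each of these intervals, other than
$[r^j]$ itself, independently with probability $1/24$. Let $B(j,m)$ be the set
of points that lie in at least $m$ marked intervals.

A \emph{transversal} of sets $S_1,\dots,S_K$ is a sequence $t_1<\dots<t_K$ with
$t_k\in S_k$.

\begin{lemma}\label{lem:trans}
Let $j,m,s\ge0$ and $K\ge1$ be integers. Let $S_1,\dots,S_K\subseteq[r^j]$ be
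fixed sets, each with fewer than $2^s$ elements. The probability that they have
a transversal avoiding $B(j,m)$ is at most $r^{j/2+3m+3s}/K$.
\end{lemma}
\begin{IEEEproof}
If $m=0$ or $s=0$, the probability is zero. If $j=0$, a transversal requires
$K=1$, and then the bound is trivial. So let $j,m,s\ge1$ and use induction on
$j$. Put $d=r^{(j-1)/2+3m+3s}$. We must prove the bound $\sqrt r\,d/K$.

Say that a child \emph{hosts} the index $k$ if it contains $t_k$. Say that it is
the \emph{home} of $k$ if it contains at least $2^{s-1}$ elements of $S_k$. An
index has at most one home.

Condition on the marks of the $r$ children. Fix a child, a set of $L$ indices,
and $0<\alpha\le1$. We claim that the probability that some transversal avoiding
$B(j,m)$ has at least $\alpha L$ of these indices hosted by the child is at most
\begin{equation}\label{eq:host}
\frac{4d'}{\alpha^2L}.
\end{equation}
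Here $d'=d/r^3$ if the child is marked or is the home of none of the $L$
indices, and $d'=d$ otherwise.

Indeed, cut the $L$ indices, in order, into groups of size
$u=\lceil\alpha L/2\rceil$, discarding any remainder. The hosted indices are
consecutive among the $L$, and there are at least $2u-1$ of them. So they
include a whole group. By induction, a given group can be hosted with
probability at most $d'/u$. There are at most $L/u$ groups, which proves
\eqref{eq:host}.

\emph{Case 1: some child is the home of $L\ge K/\Gamma$ indices.}
Either this child hosts at least $L/2$ of them, or another child hosts at least
$L/(2r)$ of them. By \eqref{eq:host}, the probability is at most
\[
\frac{16d}{L}+r\cdot\frac{16r^2\,d/r^3}{L}=\frac{32d}{L}\le\frac{\sqrt r\,d}{K}.
\]

\emph{Case 2: every child is the home of fewer than $K/\Gamma$ indices.}
Let $L$ be the number of indices that have no home or a marked home. Then
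$\E L\ge K/24$. If $K_i$ indices have home $i$, then
$\sum_iK_i^2\le K^2/\Gamma$. So Hoeffding's inequality gives
$\Pr(L<K/48)\le\eu^{-\Gamma/1152}$.

Suppose $L\ge K/48$. Some child hosts at least $L/r$ of these $L$ indices, and
$d'=d/r^3$ for every child. The conditional probability is therefore at most
$4d/L\le192d/K$. If $L<K/48$, we use only that some child hosts at least $K/r$
of all the indices, which gives the bound $4r^3d/K$. By \eqref{eq:r}, the total
is at most $\sqrt r\,d/K$.
\end{IEEEproof}

\begin{lemma}\label{lem:cover}
There are absolute constants $\gamma>0$ and $a\ge1$ with the following
properties. Let $T=r^J$ and $B=B(J,\lceil J/12\rceil)$. Then
$\E|B|\le T^{1-\gamma}$. Further, let $0<\kappa<1$, and let
$\Lambda_0,\dots,\Lambda_T$ be fixed sets of at most $w$ integers each. The
probability that there is a nondecreasing sequence $G_t\in\Lambda_t$ with
\[
G_t>G_{t-1}\ \text{ for all }t\in B,\qquad G_T-G_0\le(1-\kappa)T,
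\]
is at most $(4w/\kappa)^aT^{-1/4}$.
\end{lemma}
\begin{IEEEproof}
By Hoeffding's inequality, $\Pr(t\in B)\le\eu^{-J/288}=T^{-\gamma}$, where
$\gamma=1/(288\ln r)$.

Fix one of the at most $w$ values of $G_0$. For $1\le k\le\lceil\kappa T\rceil$,
let $S_k=\{t\in[T]:G_0+t-k\in\Lambda_t\}$. Given a sequence as in the statement,
the integer $t-(G_t-G_0)$ starts at $0$ and ends at $\kappa T$ or more. It rises
by at most $1$ in a step, and never rises at a time in $B$. So the times at
which it first reaches $1,2,\dots,\lceil\kappa T\rceil$ form a transversal of
the $S_k$ avoiding $B$.

Since $\sum_k|S_k|\le wT$, at least $\kappa T/2$ of the sets have at most
$2w/\kappa$ elements. Apply Lemma~\ref{lem:trans} to these sets, with
$2w/\kappa<2^s\le4w/\kappa$. After summing over $G_0$, the probability is at
most
\[
\frac{2w}{\kappa}\,r^{3s+3}\,T^{-1/4}\le(4w/\kappa)^{1+6\log r}\,T^{-1/4}.
\]
So we may take $a=1+6\log r$.
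\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:erase}}

The upper bound is Thm.~\ref{thm:upper}(b). For the lower bound, put
$c_0=\min(\gamma/7,1/(13a))$, and let $0<R<(1-p)h(p)$. Choose
$\omega\in(0,1-p)$ close to $1-p$, and then a small $\epsilon>0$, so that
\[
\theta:=1-\omega-\epsilon>p,\qquad
R<(1-p-\epsilon)\Big(h(\omega)-\epsilon\log\frac{1-\omega}{\omega}\Big).
\]
Then choose $\eta\in(0,\epsilon)$ and $\kappa,\nu>0$ so small that
\begin{equation}\label{eq:eta}
p/\theta+2\eta<1-2\kappa,\qquad
(h(\eta)+\eta)\ln2+2\nu\le2\epsilon^2(1-p-\eta).
\end{equation}
Let $b=\lceil n^{1/3}\rceil$, and let $T$ be the largest power of $r$ not
exceeding $n^{1/3}$. Cut the first $STb$ positions into
$S=\lfloor n/(Tb)\rfloor=\Theta(n^{1/3})$ segments, each consisting of $T$
blocks of length $b$. Only $o(n)$ positions are left over.

\emph{The code.}
Let $Q=\lceil n^{2c_0}\rceil$. We use fixed \emph{masks}
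$u_1,\dots,u_Q\in\{0,1\}^n$, to be chosen below. Like the pseudorandom strings
in \cite{GS}, they hide information from a bounded adversary. The label of $X$
consists of the following independent objects:
\begin{itemize}
\item a uniform index $l\in[Q]$;
\item a word $N$ of $n$ independent bits of mean $\omega$;
\item sets of blocks $B_1,\dots,B_Q$, each consisting of an independent copy of
the set $B$ of Lemma~\ref{lem:cover} in every segment.
\end{itemize}
A block is \emph{special} if it lies in some $B_j$. On a special block, $X$
equals the complement of $u_j$, for the least such $j$. Everywhere else,
$X=u_l\oplus N$.

Call a labelled word \emph{regular} if its special blocks cover at most $\eta n$
positions, and $N$ has weight at most $(\omega+\epsilon)b$ in every block. Since
$QT^{-\gamma}\to0$, Markov's and Hoeffding's inequalities show that $X$ is
regular with probability $1-o(1)$.

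Let $\cL(y)$ consist of the regular words that agree with $y$ at all unerased
positions and satisfy
\begin{equation}\label{eq:test}
\sum_{t\in V}N_t\ge(\omega-\epsilon)|V|,
\end{equation}
where $V$ is the set of unerased positions outside the special blocks of the
word. No word beats any other. We check the conditions of Lemma~\ref{lem:code}.

\emph{Condition (i) and the choice of masks.}
For an adversary $f$ and a word $u$, let $\chi(f,u)$ be the probability over $N$
of the following event. There are a set $\Sigma$ of at most $\eta n$ positions,
and a word $x$ equal to $u\oplus N$ outside $\Sigma$, such that \eqref{eq:test}
fails when $V$ is the set of positions outside $\Sigma$ that are unerased in
$f(x)$.

If $u$ is uniform, then $u\oplus N$ is independent of $N$. Given $u\oplus N$,
there are at most $2^{(h(\eta)+\eta)n}$ pairs $(\Sigma,x)$. Each determines a
set $V$ of size at least $(1-p-\eta)n$. Hoeffding's inequality and
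\eqref{eq:eta} give $\E_u\chi(f,u)\le\eu^{-2\nu n}$.

Call $u$ \emph{bad} for $f$ if $\chi(f,u)>\eu^{-\nu n}$. A uniform $u$ is bad
with probability at most $\eu^{-\nu n}$. Among $Q$ independent uniform masks,
more than $Q/\log n$ are bad with probability at most
$2^Q\eu^{-\nu nQ/\log n}$. There are only $\exp(O(n^{1+c_0}\log n))$
adversaries. So we can fix the masks so that at most $Q/\log n$ are bad for each
adversary. Then $X$ is regular and satisfies \eqref{eq:test} with probability
$1-o(1)$, which is (i).

\emph{Condition (ii).}
Fix $y$, and condition on $l$ and $B_1,\dots,B_Q$. This determines $V$, and we
may assume $|V|\ge(1-p-\eta)n$. Agreement with $y$ leaves one possible value for
$N$ on $V$. If that value satisfies \eqref{eq:test}, then, since $\omega<1/2$,
its probability is at most
\[
2^{-|V|\left(h(\omega)-\epsilon\log\frac{1-\omega}{\omega}\right)}=o(2^{-nR}).
\]

\emph{Condition (iii).}
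Fix $f$, with potential $g$, and a regular $z$, with mask index $j$. Condition
on the sets $B_{j'}$ of $X$ for all $j'\ne j$. Let $F$ be the set of blocks that
lie in one of these sets or are special for $z$. If $F$ covers more than
$2\eta n$ positions, then $X$ is not regular, and there is nothing to prove.
Otherwise number the blocks $1,\dots,ST$ and put
\[
G_i=\Big\lfloor\frac{g_{ib}}{\theta b}\Big\rfloor+|F\cap[i]|,\qquad0\le i\le ST.
\]
This sequence is nondecreasing. Each $G_i$ lies in a set of at most $w$ integers
that does not depend on $B_j$.

Suppose $z\in\cL(f(X))$. On a block of $B_j\setminus F$, the word $X$ is the
complement of $u_j$, while $z$ agrees with $u_j$ in at least $\theta b$
positions. All of these positions must be erased. Hence $G_i>G_{i-1}$ for
$i\in B_j\setminus F$. The same holds for $i\in F$ by definition, so it holds on
all of $B_j$. On the other hand, for large $n$,
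\[
G_{ST}\le(p/\theta+2\eta)\,n/b\le(1-2\kappa)ST.
\]
So $G$ grows by at most $(1-\kappa)T$ on at least $\kappa S$ segments, and the
event of Lemma~\ref{lem:cover} occurs on each of them.

These events depend on separate copies of $B$, so they are independent. Each has
probability at most $\zeta=(4w/\kappa)^aT^{-1/4}=O(n^{1/13-1/12})$. The
probability in (iii) is therefore at most $2^S\zeta^{\kappa S}$, which is less
than $n^{-4}$ for large $n$.\hfill$\blacksquare$

\section{Larger fractions of bit flips}\label{sec:end}

Together, the three theorems show that $\Theta(\log n)$ bits of memory are
necessary and sufficient for a strictly limited online adversary to bring the
capacity to zero. This holds for every fixed $p\in(1/2,1)$ on the erasure
channel, and for every fixed $p\in(1/4,(1-1/\eu)/2)$ on the flip channel.

A better choice in Lemma~\ref{lem:value} might enlarge the second range, but it
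cannot reach $1/2$. The weights $W=W_t(X,Z)$ and $W'=W_t(Z,X)$ are martingales
across the scales, driven by independent signs, so $\E[WW']=1$. For any
construction with this property,
\[
\E\big[\one\{X_t\ne Z_t\}\min(W,W')\big]
\le\sqrt{\Pr(X_t\ne Z_t)\,\E[WW']}\le\frac1{\sqrt2}.
\]
So this method stops at $p=1/\sqrt8\approx0.354$ at the latest. We do not know
whether $o(\log n)$ bits of memory can bring the flip capacity to zero for some
$p<1/2$.

\end{document}
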